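\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\title{Removing arbitrarily many bias terms with unknown exponents\\
from estimators of the extremal index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newenvironment{proofof}[1]{\par\medskip\noindent{\sc Proof of #1.}\quad}
{\hspace*{\fill}$\Box$\par\medskip}
\def\rueck{\par\smallskip\noindent\hangafter=1 \hangindent=1.3em}

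\begin{document}
\maketitle

\begin{abstract}
Drees (2011) showed how to remove one dominant power of the threshold, with unknown exponent,
from the bias of the blocks estimator of the extremal index. We remove any finite number of such
terms, dominant or not, at no cost in the rate. We then allow infinitely many terms, and even a
continuum. If all but finitely many exponents are at least $a$, the optimal rate based on $k$
exceedances is $k^{-\kappa}$ with $\kappa=\pi^{-1}\arccos(1/(2a+1))$. We construct an estimator
that attains it, find the optimal rate in the presence of a remainder term as well, and prove
asymptotic normality at rates arbitrarily close to the optimal one. Applied to runs estimators,
the method also avoids the bias caused by the block length.
\end{abstract}

\section{Introduction}

The harm done by a heat wave or by a series of trading losses depends on the duration of the
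episode as well as on its peak. For a stationary time series $(X_i)_{i\in\mathbb Z}$ with
continuous marginal distribution function (d.f.) $F$, the usual summary of this duration is the
{\em extremal index} $\theta\in(0,1]$, defined by
$$ P\Big\{\max_{1\le i\le n}X_i\le F^\leftarrow(1-x/n)\Big\}\;\longrightarrow\; e^{-\theta x},
\qquad x>0 $$
(Leadbetter, 1983). In regular cases $1/\theta$ is the limiting mean size of a cluster of extremes.

To estimate $\theta$ from $X_1,\ldots,X_n$, one groups the largest observations into clusters
and divides the number of clusters by the number of observations used. Clusters are identified
either by {\em blocks} or by {\em runs} of some length $r_n$. Let $k=nv_n$, and write
$\hat\theta_{n,t}$, $0<t\le1$, for the estimator based on the $\lceil kt\rceil$ largest values and
$\theta_{n,t}$ for its population counterpart. These estimators were studied by Hsing (1993), Smith
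and Weissman (1994), Weissman and Novak (1998) and Cai (2019). Estimators based on sliding block
maxima were analyzed by Robert et al.\ (2009), Berghaus and B\"ucher (2018) and B\"ucher and
Jennessen (2020). Limit theorems centered at $\theta$ require the bias to be negligible, and this
restricts the rate severely. In the examples of Robert et al.\ (2009), the resulting error is of
larger order than $n^{-1/3}$. Gomes et al.\ (2008) used a generalized jackknife to cancel bias
terms of known orders.

The work closest to ours is that of Drees (2011), who dealt with an {\em unknown} order. He assumed
\begin{equation}\label{eq:drees}
 \theta_{n,t}=\theta_n+c_nt^\delta+R_n(t),\qquad
 k^{-1/2}+d_n=o(c_n),\qquad d_n:=\sup_{0<t\le1}t|R_n(t)| .
\end{equation}
His Theorem 3.5 shows that a ratio of a quadratic and a linear form in the blocks estimators
estimates $\theta_n$ with error $O_P(k^{-1/2}+d_n)$, and is asymptotically normal if
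$d_n=o(k^{-1/2})$. This result has three limitations. Only one term is removed. That term must
dominate the random error. Finally, $\theta_n-\theta$ is typically of the order $1/r_n$, and the
conditions of his Theorem 2.1\,(iii) force $r_n=o(n^{1/3})$, so that the total error is again of
larger order than $n^{-1/3}$.

We address all three points. Under the stochastic assumption used by Drees, we remove any finite
number of powers without knowing their number, exponents or sizes (Theorem \ref{th:finite}).
Finite expansions are restrictive, however. For instance, the bias
$t^a/\log(e/t)=\int_a^\infty t^\delta e^{a-\delta}\,d\delta$ cannot be reduced to $O(t^b)$ for any
$b>a$ by subtracting finitely many powers. We therefore consider
$$ \theta_{n,t}=\theta_n+\sum_{j=1}^Kc_{n,j}t^{\delta_{n,j}}
 +\int_{[a,\infty)}t^\delta\,m_n(d\delta)+R_n(t), $$
where $m_n$ is an unknown signed measure of bounded total variation and $R_n(t)$ is, roughly, of the
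order $t^b$ with $a\le b\le\infty$. Our main result, Theorem \ref{th:main}, gives an estimator with
error of the order $k^{-\kappa}$ for time series with summable $\rho$-mixing coefficients, where
\begin{equation}\label{eq:kappa}
 \kappa=\kappa(a,b):=\frac1\pi\arccos
 \frac{\sin\frac{\pi}{4b+2}}{\sin\frac{\pi(2a+1)}{4b+2}},
 \qquad \kappa(a,\infty):=\frac1\pi\arccos\frac1{2a+1}.
\end{equation}
It also contains a central limit theorem with an explicit variance. By Theorem \ref{th:lower}, the
rate $k^{-\kappa}$ is optimal up to a constant factor.

One has $\kappa(a,a)=a/(2a+1)$, the exponent familiar from tail index estimation (Hall and Welsh,
1984). It is what one obtains by treating the integral as a remainder. For every $b>a$ the exponent
is strictly larger. For example, $\kappa(1/4,\infty)\approx0.268$ instead of $1/6$, and
$\kappa(1,\infty)\approx0.392$ instead of $1/3$. For runs estimators and geometrically decreasing
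$\rho$-mixing coefficients, $\theta_n$ may be replaced by $\theta$. For moving maxima with, e.g.,
Fr\'echet or Burr innovations, one data-driven estimator has error $O_P(n^{-1/2+\eta})$ for every
$\eta>0$.

Several ingredients have a history. A special case of Drees' estimator is Aitken's $\Delta^2$
method, whose classical extension to several terms is due to Shanks (1955). We use a penalized fit
instead, which remains stable when terms vanish or merge. For the tail index, the preprint
arXiv:2612.08077 projects out finitely many terms whose exponents are multiples of one unknown
number. Fractional powers of the noise level are typical of the extrapolation of analytic functions
(Demanet and Townsend, 2019). In particular, Brown and Grabovsky (2024) found an arcsine exponent,
of the same form as $2\kappa(a,\infty)$ up to complementation, in a deterministic extrapolation
problem for completely monotone functions. Exponentials of an arccosine occur in their analysis
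too. Polyanskiy and Wu (2019) used complex analysis to find minimax rates for functionals of
mixtures. To our knowledge, no result of this kind is available for the extremal index.

Section \ref{sect:joint} provides a non-asymptotic linearization of the estimators for all
thresholds. Section \ref{sect:bias} introduces the bias model and the corrected estimators and
states the main results. Section \ref{sect:proofs} contains the proofs.

\section{Joint behavior of blocks and runs estimators}\label{sect:joint}

We write $r=r_n$, $v=v_n$ and $k=nv$. The variables $V_i:=1-F(X_i)$ are uniformly distributed. For
$I\subset\{1,\ldots,n\}$ let $N(I)$ be the number of clusters in $I$. In the blocks approach this is
the number of intervals $((j-1)r,jr]$ that meet $I$. In the runs approach it is the number of
$i\in I$ with $I\cap(i,i+r]=\emptyset$. Put
$$ \hat\theta_{n,t}:=\frac{N(I_t)}{|I_t|},\qquad
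 I_t:=\{i\le n: X_i\ge X_{n-\lceil kt\rceil+1:n}\},\qquad 0<t\le 1, $$
where $X_{j:n}$ is the $j$th smallest observation. Ties are permitted. For $0<t\le2$ let
$$ \theta_{n,t}:=\frac{P\{\min_{1\le i\le r}V_i\le vt\}}{rvt}\quad\text{(blocks)},\qquad
 \theta_{n,t}:=P\Big(\min_{1\le i\le r}V_i>vt\,\Big|\,V_0\le vt\Big)\quad\text{(runs)}. $$

Both approaches can be handled together. Order the indices $1,\ldots,n$ by increasing $V_i$,
breaking ties by the index, and let $e_i$ be the change in $N$ when $i$ is added to the set of its
predecessors. A new point creates a cluster, joins one, or merges two. Hence $e_i\in\{1,0,-1\}$, and
$e_i$ depends only on the $X_j$ with $|j-i|\le r$. By construction,
$N(\{i:V_i\le x\})=\sum_ie_i\Ind{V_i\le x}$. For a number $\theta_n\in[0,1]$, which will later be
$\lim_{t\downarrow0}\theta_{n,t}$, define
$$ Z_n(t):=k^{-1/2}\sum_{i=1}^n\Big((e_i-\theta_n)\Ind{V_i\le vt}
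 -E\big[(e_i-\theta_n)\Ind{V_i\le vt}\big]\Big). $$

Let $\rho(j)$ and $\alpha(j)$ denote the maximal correlation and the strong mixing coefficient
between $\sigma(X_i,i\le0)$ and $\sigma(X_i,i\ge j)$, with $\rho(0)=1$. The error bounds use the first
two of the following conditions. The other two are needed only for asymptotic normality.

\begin{description}
\item[(C1)] $v\le1/2$ and $rv\le1$.
\item[(C2)] There are a constant $L_0$ and numbers $\Lambda_n\in[1,k]$ such that, for every bounded
measurable $\psi$ that vanishes outside $[0,2v]$, the variances of $\sum_{i=1}^n\psi(V_i)$ and
$\sum_{i=1}^ne_i\psi(V_i)$ are at most $L_0\Lambda_n\big(n\int\psi^2+\sup\psi^2\big)$. We put
$$\tau=\tau_n:=\Lambda_n/k.$$
\item[(C3)] $\rho(j)$ decreases geometrically, $\Lambda_n=1$, $k\to\infty$ and $r+\log n=k^{o(1)}$.
\item[(C4)] There is a function $c$ such that $u_n^{-1}\Cov(Z_n(u_ns),Z_n(u_nt))\to c(s,t)$ for all
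$s,t\in(0,1]$ and all $u_n\to0$ with $ku_n\to\infty$.
\end{description}

\begin{remark}\label{rem:cond}
Assume (C1).
\begin{enumerate}
\item If $\sum_j\rho(j)<\infty$, then (C2) holds with $\Lambda_n=1$. If $n\sum_{j>l_n}\alpha(j)$ is
bounded and $r+l_n\le k$, then (C2) holds with $\Lambda_n=r+l_n$. Under geometric strong mixing one
may take $l_n=O(\log n)$.
\item Consider the runs approach, and suppose that $\sum_j\rho(j)<\infty$ and that
$\theta_n=\lim_{t\downarrow0}\theta_{n,t}$ exists. If the extremal index exists, then
$$ 0\le\theta_n-\theta\le\sum_{j>r}\rho(j). $$
If the series is $r$-dependent, then the extremal index exists and equals $\theta_n$.
\item In the situation of (ii), assume (C3) and let $r_n$ be constant or tend to infinity. If all
finite-dimensional distributions belong to a multivariate max-domain of attraction, then (C4) holds.
\end{enumerate}
\end{remark}

The weights used in Section \ref{sect:bias} are large and oscillate, and they involve values of $t$
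that tend to $0$ polynomially fast. Weak convergence of $Z_n$ is too coarse for such weights. We use
the following bound instead. Let $D_n(t):=t(\theta_{n,t}-\theta_n)$ and $D_n(0):=0$.

\begin{theorem}\label{th:lin}
Assume (C1) and (C2). Then $D_n$ is Lipschitz continuous on $[0,2]$ with constant $2$. For each
$t\in[\tau,1]$ there is a random variable $t^*\in[0,2t]$ with $E|t^*-t|\le C(\tau t)^{1/2}$ and
$$ E\big|t(\hat\theta_{n,t}-\theta_n)-k^{-1/2}Z_n(t)-D_n(t^*)\big|\le Ct\,(\tau/t)^{9/16}. $$
The constant $C$ depends only on $L_0$.
\end{theorem}

The precise value $9/16$ is unimportant. What we need is that it exceeds $1/2$.

\section{Bias correction}\label{sect:bias}

Fix $a\in(0,\infty)$, $b\in[a,\infty]$, an integer $K\ge0$ and $\delta_0,L>0$. Our bias model is as
follows.

\begin{description}
\item[(B)] For $0<t\le1$,
$$ \theta_{n,t}=\theta_n+\int t^\delta\,m_n(d\delta)+R_n(t). $$
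Here $m_n$ is a signed measure on $[\delta_0,\infty)$ of total variation at most $L$, whose
restriction to $(0,a)$ is concentrated on at most $K$ points. If $b=\infty$, then $R_n=0$. If
$b<\infty$, then $d_n(t):=\sup_{0<s\le t\wedge1}s|R_n(s)|$ satisfies
\begin{equation}\label{eq:dini}
 \int_0^\infty d_n(t)^2\,t^{-2b-3}\,dt\le L^2 .
\end{equation}
\end{description}

Condition \eqref{eq:dini} holds for some $L$ if $R_n(t)=O(t^{b'})$ uniformly for some $b'>b$.
Since $d_n(\cdot)$ is monotone, it implies $R_n(t)=O(t^b)$. In particular,
$\theta_n=\lim_{t\downarrow0}\theta_{n,t}\in[0,1]$.

\begin{example}\label{ex:wn}
Weissman and Novak (1998) considered the Markov chain that is redrawn from $F$ with probability
$\theta$ and otherwise stays put; see also Example 3.1 of Drees (2011). Here $\rho(j)=(1-\theta)^j$,
and for the runs approach $\theta_{n,t}=\theta(1-vt)(1-\theta vt)^{r-1}$. Under (C1), the absolute
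values of the coefficients of this polynomial in $t$ sum to at most $(1+v)^r\le e$. So (B) holds
for every $a$ with $b=\infty$, $K=\lceil a\rceil$ and $\theta_n=\theta$.
\end{example}

\begin{example}\label{ex:mm}
Let $X_i=\max_{0\le j\le q}\psi_jY_{i-j}$ with $\psi_j\ge0$ and $\max_j\psi_j=1$. Let the $Y_i$ be
positive and i.i.d.\ with a continuous d.f.\ such that, for large $u$,
$$ 1-F_Y(u)=c_0u^{-\beta}\Big(1+\int u^{-\beta\delta}\,\mu(d\delta)\Big). $$
Here $c_0,\beta>0$, the locally finite signed measure $\mu$ has its support in a closed subset of
$\R$ contained in $(0,\infty)$, and the integral converges absolutely. Suppose that the support has
only finitely many points below $a$. Then, for the runs approach, (B) holds with $b=\infty$ and
$\theta_n=\theta=1/\sum_j\psi_j^\beta$, uniformly for all $r\ge q$ and all sufficiently small
$v\le1/r$.

For Fr\'echet, Burr and absolute Student innovations, and finite mixtures of these, every $a$ is
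admissible. For $1-F_Y(u)=u^{-\beta}(1+u^{-\beta a}/\log u)$, the measure $\mu$ is a multiple of
Lebesgue measure on $[a,\infty)$.
\end{example}

Our correction has a nonlinear part, which removes isolated exponents, and a linear part, which
damps all exponents in $[a,\infty)$ at once. We begin with the nonlinear part. Along the thresholds
$t=2^{-i}$, powers of $t$ become geometric sequences. We thus consider parameter vectors
$f=(J,f_\infty,\gamma_1,\ldots,\gamma_J,z_1,\ldots,z_J)$ with $J\ge0$, $f_\infty,\gamma_j\in\R$ and
$z_j\in(0,1)$, and put
$$ f(i):=f_\infty+\sum_{j=1}^J\gamma_jz_j^i,\qquad Q(f):=\prod_{j=1}^J\frac{2(1+z_j)}{1-z_j}. $$
For a bounded sequence $T=(T_i)_{i\ge0}$ let $\|T\|:=\sup_i2^{-i}|T_i|$. Given $\eps>0$, an
{\em $\eps$-fit} to $T$ is a vector $\hat f$ at which
\begin{equation}\label{eq:crit}
 Q(f)\big(\|T-f\|+\eps\big)
\end{equation}
is at most twice its infimum. For each $J$ the criterion is continuous, and it is bounded below by
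$\eps$. A measurable choice is therefore given by the first suitable vector in an enumeration of
the rational ones.

The next theorem applies to any family of $[0,1]$-valued estimators for which
\begin{equation}\label{eq:weak}
 \big(\sqrt k\,t(\hat\theta_{n,t}-\theta_{n,t})\big)_{0<t\le1}\;\longrightarrow\;Z
\end{equation}
weakly with respect to the supremum norm, with a bounded centered Gaussian process $Z$. This is the
stochastic assumption of Theorem 3.5 of Drees (2011).

\begin{theorem}\label{th:finite}
Assume \eqref{eq:weak} and $\theta_{n,t}=\theta_n+\sum_{j=1}^Kc_{n,j}t^{\delta_{n,j}}+R_n(t)$ with
arbitrary $c_{n,j}\in\R$ and $\delta_{n,j}\ge\delta_0>0$. Let $d_n$ be defined as in
\eqref{eq:drees}, let $k^{-1/2}+d_n=O(\eps_n)$, and let $\hat f$ be an $\eps_n$-fit to
$(\hat\theta_{n,2^{-i}})_{i\ge0}$.
\begin{enumerate}
\item We have $\hat f_\infty=\theta_n+O_P(\eps_n)$.
\item Suppose that the $\delta_{n,j}=\delta_j$ are fixed and distinct and that
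$\eps_n=o(\min_j|c_{n,j}|)$. Restrict the fit to $J=K$, and define $\hat\pi_i$ and $\pi_i$ by
$$ \sum_{i=0}^{2K}\hat\pi_iz^i=\prod_{j=1}^K\Big(\frac{z-\hat z_j}{1-\hat z_j}\Big)^2,\qquad
 \sum_{i=0}^{2K}\pi_iz^i=\prod_{j=1}^K\Big(\frac{z-2^{-\delta_j}}{1-2^{-\delta_j}}\Big)^2. $$
Then $\check\theta_n:=\sum_i\hat\pi_i\hat\theta_{n,2^{-i}}$ satisfies
$$ \check\theta_n=\theta_n+\sum_{i=0}^{2K}\pi_i
 \big(\hat\theta_{n,2^{-i}}-\theta_{n,2^{-i}}+R_n(2^{-i})\big)+o_P(\eps_n). $$
If $\eps_n=k^{-1/2}$ and $d_n=o(k^{-1/2})$, then
$\sqrt k(\check\theta_n-\theta_n)\to\sum_i\pi_i2^iZ(2^{-i})$ weakly.
\end{enumerate}
\end{theorem}

For $K=1$, part (ii) gives the expansion that Drees obtains for the signed measure with masses $1$
at $(1,1/4)$ and $-1$ at $(1/2,1/2)$. Part (i) requires neither dominance nor separation of the
terms, and its estimator uses neither $K$ nor $\delta_0$.

We turn to the linear part. Let $A:=a+1/2$, $B:=b+1/2$ and $\lambda:=\pi^{-1}\log(1/\tau)$. Define
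$$ \varphi(z):=\frac{\sin(\pi z/(2B))}{\sin(\pi A/(2B))},\qquad
 \Phi(z):=\cosh\big(\lambda\arccos\varphi(z)\big),\qquad
 \Psi(z):=\frac{\Phi(z)}{\Phi(1/2)\,(z+1/2)^2}, $$
with $\varphi(z):=z/A$ if $b=\infty$. Note that $\varphi(1/2)=\cos(\pi\kappa)$ by \eqref{eq:kappa}.
The function $\Phi$ is a Chebyshev function of imaginary degree. It is bounded by $1$ on $[A,B]$ but
large at $1/2$. With $\mathrm i$ denoting the imaginary unit, we use the real weight function
$$ w(t):=w_0(t)+1-\int_0^1w_0(s)\,ds,\qquad
 w_0(t):=\frac1{2\pi}\int_\R\Psi(\mathrm i\xi)\,t^{-1/2-\mathrm i\xi}\,d\xi, $$
to form the averages
$$ T_i:=\int_0^1\hat\theta_{n,2^{-i}t}\,w(t)\,dt,\qquad i\ge0. $$
Let $\hat f$ now be a $\tau^\kappa$-fit to $(T_i)_{i\ge0}$. Our estimators are
$$ \hat\theta_n^{a,b}:=\hat f_\infty\qquad\text{and}\qquad
 \tilde\theta_{n,i}^{a,b}:=T_i-\big(\hat f(i)-\hat f_\infty\big). $$
They depend on the data only through the ranks, and they do not involve $K$, $\delta_0$, $L$ or $L_0$.

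\begin{theorem}\label{th:main}
Assume (C1), (C2) and (B), and let $\kappa=\kappa(a,b)$.
\begin{enumerate}
\item For all $n$ and $x>0$,
$$ P\big\{|\hat\theta_n^{a,b}-\theta_n|>x\,\tau_n^{\kappa}\big\}\le Cx^{-1/2}. $$
The constant $C$ depends only on $K,\delta_0,L,L_0$ and, if $b<\infty$, on an upper bound for $b$.
\item Assume also (C3) and (C4). If $i_n\to\infty$ and $i_n=o(\log k)$, then
$$ 2^{-i_n/2}k^{\kappa}\big(\tilde\theta_{n,i_n}^{a,b}-\theta_n\big)\;\longrightarrow\;
 \mathcal N(0,\sigma^2)\quad\text{weakly},\qquad
 \sigma^2:=\int_0^1\!\!\int_0^1\frac{\log s\,\log t}{st}\,c(s,t)\,ds\,dt. $$
\end{enumerate}
\end{theorem}

\begin{remark}
The sequence $i_n$ may increase arbitrarily slowly, and $\sigma^2$ does not depend on $a$, $b$ or
the exponents. By Remark \ref{rem:cond}\,(ii), for the runs approach $\theta_n=\theta$ if the series
is $r$-dependent. If $\rho(j)$ decreases geometrically and $r_n/\log n\to\infty$, then
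$\theta_n-\theta=o(1/n)$. In both cases the rate and the limit law hold with centering at the
extremal index itself.
\end{remark}

The rate in (i) cannot be improved, even for $1$-dependent series without isolated exponents. For
such series (C2) holds with $\tau_n=1/k$ and an absolute constant $L_0$.

\begin{theorem}\label{th:lower}
Consider the runs approach with $r=1$, $v\le1/24$ and $k\ge1$. For all $a,b,L$ there is $c_*>0$ with
the following property. For each $n$ there are two $1$-dependent stationary series with uniform
marginals, which satisfy (B) with $K=0$, $\delta_0=a$ and $\theta_n=\theta$, such that every estimator
$\bar\theta_n$ based on $X_1,\ldots,X_n$ satisfies
$$ P\big\{|\bar\theta_n-\theta|\ge c_*k^{-\kappa(a,b)}\big\}\ge1/4 $$
for at least one of them.
\end{theorem}

Knowledge of $a$ can be dispensed with at a logarithmic cost. We use the method of Lepski (1990) in
the form of intersecting intervals (Goldenshluger and Nemirovski, 1997). Fix $\nu\in[1,\infty]$, and
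let $\ell:=\lceil\log(1/\tau_n)\rceil$ and $a_j:=j/\ell$ for $1\le j\le\ell^2$. Let $\mathcal I_j$ be
the closed interval with center $\hat\theta_n^{a_j,\nu a_j}$ and radius
$\ell^3\tau_n^{\kappa(a_j,\nu a_j)}$. Define $\hat\theta_n^*$ as the midpoint of the last non-empty
set among $\mathcal I_1\cap\dots\cap\mathcal I_j$, $j\le\ell^2$.

\begin{corollary}\label{cor:adapt}
Assume (C1), (C2) and $\tau_n\to0$. For every $a>0$ such that (B) holds with $b=\nu a$ and some
$K,\delta_0,L$,
$$ \hat\theta_n^*-\theta_n=O_P\big(\tau_n^{\kappa(a,\nu a)}\log^3(1/\tau_n)\big). $$
\end{corollary}

For instance, take the runs approach with $r_n=\lceil\log n\rceil$, $v_n=1/r_n$, $\Lambda_n=1$ and
$\nu=\infty$. In Example \ref{ex:wn}, and in Example \ref{ex:mm} whenever the support of $\mu$ is
locally finite, every $a$ is admissible. Hence $\hat\theta_n^*-\theta=O_P(n^{-1/2+\eta})$ for all
$\eta>0$, although the estimator uses no parameter of the model.

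We close with the limits of these results. Unlike Theorem \ref{th:finite}, Theorem \ref{th:main} rests
on the variance bound (C2) instead of \eqref{eq:weak}. We claim optimality only for bounded
$\Lambda_n$. The estimation of $\sigma^2$ and the behavior in small samples are not studied here.

\section{Proofs}\label{sect:proofs}

The letter $C$ denotes constants that may change from line to line. We use Hardy's inequalities
\begin{equation}\label{eq:hardy}
 \int_0^\infty\Big(\int_u^\infty\frac{|g(t)|}t\,dt\Big)^2du\le4\int_0^\infty g^2,\qquad
 \int_0^\infty\Big(\int_0^t|g|\Big)^2\frac{dt}{t^{2b+3}}
 \le\frac1{(b+1)^2}\int_0^\infty\frac{g(t)^2}{t^{2b+1}}\,dt .
\end{equation}

\begin{proofof}{Remark \ref{rem:cond}}
(i) Let $W_i$ stand for $\psi(V_i)$ or $e_i\psi(V_i)$. It is a function of $X_{i-r},\ldots,X_{i+r}$
with $|W_i|\le|\psi(V_i)|$. For $l>2r$, $|\Cov(W_i,W_{i+l})|$ is at most $\rho(l-2r)\int\psi^2$, and
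also at most $4\alpha(l-2r)\sup\psi^2$. For $0\le l\le2r$ it is at most
$$ E|\psi(V_0)\psi(V_l)|+\Big(\int|\psi|\Big)^2\le(\rho(l)+4v)\int\psi^2. $$
Since $rv\le1$, summation gives, for every $I\subset\{1,\ldots,n\}$,
\begin{equation}\label{eq:subset}
 \Var\Big(\sum_{i\in I}W_i\Big)\le\Big(17+4\sum_{j\ge1}\rho(j)\Big)|I|\int\psi^2 .
\end{equation}
For the second claim, bound the covariances by $\int\psi^2$ up to lag $2r+l_n$, and use the bound in
terms of $\alpha$ for larger lags.

(ii) By Theorem 2.1 of O'Brien (1987), for a strongly mixing series there are integers
$p_M\to\infty$ with $p_M=o(M)$ such that, for $x>0$,
$$ P\Big\{\min_{1\le i\le M}V_i>x/M\Big\}-e^{-x\vartheta_M}\to0,\qquad
 \vartheta_M:=P\Big(\min_{1\le i\le p_M}V_i>x/M\,\Big|\,V_0\le x/M\Big). $$
We have $P(V_j\le y\mid V_0\le y)\le\rho(j)+y$. So replacing $p_M$ by $r$ increases $\vartheta_M$ by
an amount between $0$ and $\sum_{j>r}\rho(j)+xp_M/M$. Let $M\to\infty$ with $r$ fixed.

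(iii) Put $\xi_i(y):=\Ind{V_i\le y}(\Ind{\min_{i<j\le i+r}V_j>y}-\theta_n)$ and $x:=vu_n$, so that
$rx\to0$. For $t\le1$, the sums $\sum_{i\le n}\xi_i(xt)$ and $\sum_{i\le n}(e_i-\theta_n)\Ind{V_i\le xt}$
differ by at most $1$, and only on an event of probability at most $rx$. This changes
$u_n^{-1/2}Z_n(u_nt)$ by $O(k^{-1/2})$ in $L^2$. It thus suffices to consider
$$ \sum_{|l|<n}(1-|l|/n)\,x^{-1}\Cov\big(\xi_0(xs),\xi_l(xt)\big). $$
The terms are bounded by $C(\rho(|l|)+x)$ for $|l|\le2r$ and by $C\rho(|l|-r)$ otherwise. Hence the
lags $|l|>l_0$ contribute at most $C\sum_{j>l_0/2}\rho(j)+o(1)$. For fixed $l$ and $r$, the $l$th term
has a limit as $x\to0$. This follows by inclusion and exclusion, because
$x^{-1}P(\bigcup_{i\le d}\{V_i\le xt_i\})$ converges for all $d$ and $t_i\ge0$. If $r\to\infty$,
replacing $r$ by a fixed $r'$, in $\xi_i$ and in $\theta_n$, changes the term by at most
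$C\sum_{j>r'}\rho(j)+o(1)$, as in (ii). So the term converges in this case too, to a limit that does
not depend on $(u_n)$.
\end{proofof}

\begin{proofof}{Theorem \ref{th:lin}}
Let $G(s):=k^{-1}\sum_i\Ind{V_i\le vs}$ and $H(s):=k^{-1}\sum_ie_i\Ind{V_i\le vs}$. The increments of
$H$ are bounded in absolute value by those of $G$. For $0\le s\le 2$ we have $EG(s)=s$. Only the last
$r$ indices cause a boundary effect, so
\begin{equation}\label{eq:mean}
 |EH(s)-s\theta_{n,s}|\le rs/n\le s\tau .
\end{equation}
The function $EH$ is $1$-Lipschitz. Letting the sample size tend to infinity with $r,v$ fixed shows
that $s\mapsto s\theta_{n,s}$ is $1$-Lipschitz too, which gives the first assertion. By (C2), the
increments of $G$ and $H$ over $[s,s']\subset[0,2]$ have variance at most
\begin{equation}\label{eq:incr}
 L_0\tau(s'-s+\tau).
\end{equation}

Let $\hat t:=V_{\lceil kt\rceil:n}/v$ and $t^*:=\hat t\wedge2t$. Then $\hat t\le s$ if and only if
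$G(s)\ge t$, and $\hat\theta_{n,t}=H(\hat t)/G(\hat t)$ almost surely. Chebyshev's inequality and
\eqref{eq:incr} give
\begin{equation}\label{eq:quant}
 P\{\hat t\notin(t-u,t+u]\}\le C\tau t/u^2,\qquad 0<u\le t.
\end{equation}
Integrating the minimum of this bound and $1$ yields $E|t^*-t|\le C(\tau t)^{1/2}$.

Now put $p:=\tau/t\le1$, $u:=tp^{1/6}$, $M:=\lceil p^{-1/2}\rceil$ and $s_j:=t+ju/M$ for $|j|\le M$.
The mesh satisfies $\tau/2\le u/M\le tp^{2/3}$. With $G^\circ:=G-EG$ and $H^\circ:=H-EH$, let
$$ \Omega:=\max_{|j|\le M}\big(|G^\circ(s_j)-G^\circ(t)|+|H^\circ(s_j)-H^\circ(t)|\big). $$
We use the Rademacher--Menshov argument. The interval between $t$ and $s_j$ is a union of dyadic
grid intervals, at most one from each of at most $1+\log_2M$ levels. By \eqref{eq:incr}, the variances
of the increments at any one level sum to at most $C\tau u$. Hence
$$ E\Omega\le C(1+\log_2M)(\tau u)^{1/2}=C(1+\log_2M)\,tp^{7/12}\le Ctp^{9/16}. $$

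Let $U:=t(\hat\theta_{n,t}-\theta_n)-k^{-1/2}Z_n(t)-D_n(t^*)$, and note that
$k^{-1/2}Z_n=H^\circ-\theta_nG^\circ$. On the event $\mathcal E:=\{t-u<\hat t\le t+u\}$ we have
$t^*=\hat t\in(s_{j-1},s_j]$ for some $j$. Then $G(s_{j-1})<t\le G(\hat t)\le G(s_j)$, and
$\Gamma:=G(s_j)-G(s_{j-1})\le u/M+2\Omega$. Each of the quantities
$$ |t\hat\theta_{n,t}-H(\hat t)|=\hat\theta_{n,t}|t-G(\hat t)|,\qquad
 |H(\hat t)-H(s_j)|,\qquad |t-G(s_j)| $$
is at most $\Gamma$. So $t(\hat\theta_{n,t}-\theta_n)$ differs by at most $3\Gamma$ from
$H(s_j)-\theta_nG(s_j)$. By \eqref{eq:mean}, the latter differs by at most $2t\tau$ from
$k^{-1/2}Z_n(s_j)+D_n(s_j)$. Thus $|U|\le C(\Omega+u/M+t\tau)$ on $\mathcal E$, and
$E|U|\mathbf 1_{\mathcal E}\le Ctp^{9/16}$.

Finally, $|U|\le3t+k^{-1/2}|Z_n(t)|$ always, and $P(\mathcal E^c)\le Cp^{2/3}$ by \eqref{eq:quant}. The
Cauchy--Schwarz inequality and \eqref{eq:incr} give
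$E|U|\mathbf 1_{\mathcal E^c}\le Ct(p^{2/3}+p^{5/6})$.
\end{proofof}

\begin{proofof}{Example \ref{ex:mm}}
Let $S$ be the closed additive semigroup generated by $1$ and the support of $\mu$. Its minimum
$\delta_0$ is positive, and it has finitely many points below $a$. For
$h(x)=\int_{S\cup\{0\}}x^\delta\,m(d\delta)$ put $|h|_v:=\int v^\delta\,|m|(d\delta)$. Products of such
functions correspond to convolutions of measures, so those with $|h|_v<\infty$ form a Banach algebra.
Let $\mathcal A$ be the set of $h$ with $m\{0\}=0$ and $|h|_v<\infty$ for some $v>0$. For
$h\in\mathcal A$ we have $|h|_v\to0$ as $v\to0$, and therefore $\log(1+h)\in\mathcal A$.

Put $y:=c_0u^{-\beta}\sum_j\psi_j^\beta$. Expanding $F(u)=\prod_jF_Y(u/\psi_j)$, with $F_Y(u/0):=1$,
gives $1-F(u)=ye^{-h(y)}$ for some $h\in\mathcal A$ with measure $m$, say. The equation $1-F(u)=x$ is
solved by $y=xe^{g(x)}$ if
$$ g(x)=h(xe^{g(x)})=\sum_{j\ge0}\frac{g(x)^j}{j!}\int\delta^jx^\delta\,m(d\delta). $$
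On the ball $\{g\in\mathcal A:|g|_v\le1\}$, the right-hand side has norm at most
$\int(ev)^\delta|m|(d\delta)$ and Lipschitz constant at most $\int\delta(ev)^\delta|m|(d\delta)$. Both
are less than $1$ for small $v$, so there is a fixed point $g\in\mathcal A$. The same series shows
that substituting $y=xe^{g(x)}$ maps $\mathcal A$ into itself.

Consequently, as functions of $x$, we have $(1-F_Y(u))/x-1/\sum_j\psi_j^\beta\in\mathcal A$, and each
$F_Y(u/\psi_j)$ lies in $1+\mathcal A$ and has norm at most $1+Cv$. For $r\ge q$,
$$ P\Big\{\max_{1\le i\le r}X_i\le u\Big\}=P\Big\{\max_{1\le i\le q}X_i\le u\Big\}F_Y(u)^{r-q}, $$
and the first factor on the right is a product of $2q$ terms of the form $F_Y(u/\psi_j)$. Taking the
difference for $r$ and $r+1$, we obtain with $x=vt$
$$ \theta_{n,t}=P\Big\{\max_{1\le i\le q}X_i\le u\Big\}F_Y(u)^{r-q}\,\frac{1-F_Y(u)}x. $$
The norm $|\cdot|_v$ of this function is at most $C(1+Cv)^{r+q}$, which is bounded for $rv\le1$. This
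proves (B). Remark \ref{rem:cond}\,(ii) gives $\theta_n=\theta$.
\end{proofof}

The stability of the nonlinear step is a deterministic fact.

\begin{lemma}\label{lem:fit}
Let $\hat f$ be an $\eps$-fit to $T$, let $f$ be any parameter vector, and put
$\zeta:=1+\|T-f\|/\eps$. Then $Q(\hat f)\le2Q(f)\zeta$ and
$$ |\hat f_\infty-f_\infty|\le\sup_{i\ge0}|\hat f(i)-f(i)|\le2Q(f)^2\zeta^2\eps. $$
The same holds if both $f$ and the fit are restricted to $J=K$.
\end{lemma}

\begin{proofof}{Lemma \ref{lem:fit}}
We first show that every sequence $g(i)=g_\infty+\sum_{j=1}^J\gamma_jz_j^i$ with $z_j\in(0,1)$ satisfies
\begin{equation}\label{eq:turan}
 \sup_{i\ge0}|g(i)|\le\prod_{j=1}^J\frac{1+z_j}{1-z_j}\;\max_{0\le i\le J}|g(i)|\le Q(g)\|g\|.
\end{equation}
The second inequality is clear, and so is the first for $J=0$. For $J\ge1$, the sequence
$g_1(i):=g(i+1)-z_Jg(i)$ has the same form without the $J$th term, and
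$\max_{i\le J-1}|g_1(i)|\le(1+z_J)\max_{i\le J}|g(i)|$. The recursion $g(i+1)=z_Jg(i)+g_1(i)$ gives
$\sup|g|\le\max\{|g(0)|,\sup|g_1|/(1-z_J)\}$. So \eqref{eq:turan} follows by induction.

By \eqref{eq:crit}, $Q(\hat f)(\|T-\hat f\|+\eps)\le2Q(f)\zeta\eps$, which gives the bound on
$Q(\hat f)$. Apply \eqref{eq:turan} to $\hat f-f$, written with the terms of both vectors. This yields
$$ \sup_i|\hat f(i)-f(i)|\le Q(f)Q(\hat f)\big(\|T-\hat f\|+\|T-f\|\big)
 \le2Q(f)^2\big(\zeta\eps+\zeta(\zeta-1)\eps\big), $$
as claimed.
\end{proofof}

\begin{proofof}{Theorem \ref{th:finite}}
Let $T_i:=\hat\theta_{n,2^{-i}}$ and $f(i):=\theta_n+\sum_jc_{n,j}z_j^i$ with $z_j:=2^{-\delta_{n,j}}$.
Then $Q(f)\le(4/(1-2^{-\delta_0}))^K$ and $\|T-f\|\le O_P(k^{-1/2})+d_n=O_P(\eps_n)$. Lemma
\ref{lem:fit} gives $Q(\hat f)=O_P(1)$ and $\sup_i|\hat f(i)-f(i)|=O_P(\eps_n)$, and hence (i).

For (ii), let $\hat p(z):=\prod_j(z-\hat z_j)/(1-\hat z_j)$. The absolute values of its coefficients sum
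to at most $Q(\hat f)$. For a polynomial $q(z)=\sum q_iz^i$ and a sequence $g$, write
$q[g]:=\sum q_ig(i)$. Fix $j$ and take $q(z):=(z-1)\hat p(z)\prod_{l\ne j}(z-z_l)$. Then $q[\hat f]=0$
and $q[f]=c_{n,j}q(z_j)$. Since the $z_l$ are fixed and distinct,
$$ c_{n,j}\hat p(z_j)=O_P(\eps_n),\qquad\text{and so}\qquad \hat p(z_j)=o_P(1). $$
As $\hat p$ has degree $K$ and $\hat p(1)=1$, Lagrange interpolation shows that $\hat\pi_i\to\pi_i$ in
probability. Moreover, $\hat p^2[f]=\theta_n+\sum_jc_{n,j}\hat p(z_j)^2=\theta_n+o_P(\eps_n)$. Therefore
$$ \check\theta_n=\hat p^2[f]+\hat p^2[T-f]=\theta_n+\sum_i\pi_i(T_i-f(i))+o_P(\eps_n). $$
The last assertion follows from \eqref{eq:weak}.
\end{proofof}

We next record the properties of $\Phi$. The principal branch of $\arccos$ has real part in $[0,\pi]$,
and its boundary values on the two sides of $[1,\infty)$ are purely imaginary and differ only in sign.
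As $\cosh$ is even, $\cosh(\lambda\arccos(\cdot))$ is analytic outside $(-\infty,-1]$. It extends
continuously to the closed upper and to the closed lower half-plane.

For $|\re z|<B$, the imaginary parts of $\varphi(z)$ and $z$ have the same sign. Hence $\Phi$ is
analytic on
$$ \mathcal D:=\{|\re z|<B\}\setminus(-B,-A], $$
with continuous boundary values from the upper and from the lower half of $\mathcal D$, and
$\Phi(\bar z)=\overline{\Phi(z)}$. Furthermore, $\varphi$ maps the imaginary axis into itself, where
$\re\arccos=\pi/2$. It maps $[A,B]$ and $B+\mathrm i\R$ into $[1,\infty)$. Since
$|\sinh\re z|\le|\cosh z|\le\cosh\re z$ and $e^{\lambda\pi}=1/\tau$, we obtain
\begin{align}
 &|\Phi|\le\tau^{-1}\text{ on }\mathcal D,\qquad
 \sinh(\lambda\pi/2)\le|\Phi(\mathrm i\xi)|\le\cosh(\lambda\pi/2)\le\tau^{-1/2},\label{eq:phi1}\\
 &\Phi(z)\in[-1,1]\quad\text{for }z\in[A,B]\cup(B+\mathrm i\R),\label{eq:phi2}\\
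 &\Phi(1/2)=\cosh(\lambda\pi\kappa)\ge\tau^{-\kappa}/2,\qquad
 \Phi(-1/2)=\cosh(\lambda\pi(1-\kappa))\ge\tau^{\kappa-1}/2.\label{eq:phi3}
\end{align}
If $b=\infty$, the set in \eqref{eq:phi2} is to be read as $[A,\infty)$.

\begin{lemma}\label{lem:w}
We have $\int_0^1w=1$ and, with an absolute constant $C$,
\begin{align}
 &\sup_{\delta\ge a}\Big|\int_0^1t^\delta w(t)\,dt\Big|\le C\tau^\kappa,\qquad
 \int_0^1w^2\le C\tau^{2\kappa-1},\label{eq:w1}\\
 &\int_0^1w(t)^2t^{2b+1}\,dt\le C\tau^{2\kappa}\quad\text{if }b<\infty,\label{eq:w2}\\
 &\int_0^1w(t)^2t^{-1/2}\,dt\le C\tau^{2\kappa-1-1/(4a+2)}.\label{eq:w3}
\end{align}
\end{lemma}

\begin{proofof}{Lemma \ref{lem:w}}
Let $h(y):=e^{-y/2}w_0(e^{-y})$ for $y\in\R$. By Cauchy's theorem, for finite $x\in[-1/4,B]$,
\begin{equation}\label{eq:shift}
 h(y)e^{-xy}=\frac1{2\pi}\int_\R\Psi(x+\mathrm i\xi)e^{\mathrm i\xi y}\,d\xi .
\end{equation}
Plancherel's theorem and \eqref{eq:phi3} give
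\begin{equation}\label{eq:planch}
 \int_0^\infty w_0(t)^2t^{2x}\,dt=\int_\R h(y)^2e^{-2xy}\,dy
 \le C\tau^{2\kappa}\sup_\xi|\Phi(x+\mathrm i\xi)|^2 .
\end{equation}
We use this for $x=0$, $x=B$ and $x=-1/4$. In the last case, the three lines theorem on
$-A\le\re z\le0$ and \eqref{eq:phi1} show that $|\Phi|\le\tau^{-1/2-1/(8A)}$. This proves the three
quadratic bounds with $w_0$ in place of $w$.

For $x>0$ let $\Psi_+(x):=\int_0^\infty h(y)e^{-xy}dy=\int_0^1t^{x-1/2}w_0(t)\,dt$. Since
$w=w_0+1-\Psi_+(1/2)$, it remains to show that
\begin{equation}\label{eq:plus}
 |1-\Psi_+(1/2)|\le2\tau^\kappa\qquad\text{and}\qquad|\Psi_+(x)|\le4\tau^\kappa\quad\text{for }x\ge A.
\end{equation}
Note that $\Psi(1/2)=1$ and $|\Psi|\le2\tau^\kappa$ on $[A,B)$. For $0<x<B$, the function $h(y)e^{-xy}$
is integrable, by \eqref{eq:planch} applied on either side of $x$. Fourier inversion gives
$\int_\R h(y)e^{-xy}dy=\Psi(x)$.

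If $b=\infty$, letting $x\to\infty$ in \eqref{eq:shift} shows that $h(y)=0$ for $y<0$. So $\Psi_+=\Psi$,
and \eqref{eq:plus} follows.

If $b<\infty$, insert the representation \eqref{eq:shift} on the line $\re z=B$ into the integral over
$y>0$ when $x>B$, and into the integral over $y<0$ when $x<B$. For $x\ne B$ this gives
$$ \Psi_+(x)=\Psi(x)\Ind{x<B}+\Upsilon(x),\qquad
 \Upsilon(x):=\frac1{2\pi}\int_\R\frac{\Psi(B+\mathrm i\xi)}{x-B-\mathrm i\xi}\,d\xi . $$
Both $\Upsilon(x)$ and $\Phi(B+\mathrm i\xi)$ are real. With $u:=x-B$ and $B_1:=B+1/2\ge1$,
\eqref{eq:phi2} and \eqref{eq:phi3} therefore yield
$$ |\Upsilon(x)|\le\frac{\tau^\kappa}\pi\int_\R
 \Big|\re\frac1{(B_1+\mathrm i\xi)^2(u-\mathrm i\xi)}\Big|\,d\xi
 \le\frac{\tau^\kappa}\pi\int_\R\Big(\frac{|u|}{u^2+\xi^2}+\frac{2B_1}{(B_1^2+\xi^2)^2}\Big)d\xi
 \le2\tau^\kappa . $$
This proves \eqref{eq:plus} for $x\ne B$, and for $x=B$ by continuity.
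\end{proofof}

\begin{proofof}{Theorem \ref{th:main}}
(i) Define $\Delta(t)$, $0<t\le1$, by
$$ \hat\theta_{n,t}=\theta_n+\int t^\delta\,m_n(d\delta)+\frac{Z_n(t)}{\sqrt k\,t}\Ind{t\ge\tau}+\Delta(t). $$
We claim that
\begin{equation}\label{eq:Delta}
 E|\Delta(t)|\le C\Big(\frac\tau t\Big)^{1/2}\omega(t)+\frac{d_n(2t)}t,\qquad
 \omega(t):=t^{\delta_0}+\min\Big(\frac\tau t,\frac t\tau\Big)^{1/16},
\end{equation}
where $d_n(\cdot):=0$ if $b=\infty$. For $t<\tau$ this follows from $|\Delta(t)|\le1+|R_n(t)|$. For
$t\ge\tau$ it follows from Theorem \ref{th:lin} once we know that
$$ |D_n(t^*)-D_n(t)+tR_n(t)|\le Ct^{\delta_0}|t^*-t|+d_n(2t). $$
If $t>1/4$, use the Lipschitz continuity of $D_n$. If $t\le1/4$, the expression on the left is the
absolute value of $\int((t^*)^{1+\delta}-t^{1+\delta})\,m_n(d\delta)+t^*R_n(t^*)$, and
$(1+\delta)(2t)^\delta\le Ct^{\delta_0}$ for all $\delta\ge\delta_0$. This proves \eqref{eq:Delta}. Note
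that $\int_0^1\omega(t)^2\,dt/t\le C$.

Let $\delta_j$ be the atoms of $m_n$ below $a$, with masses $c_j$. Put
$$ f(i):=\theta_n+\sum_jc_j\Big(\int_0^1t^{\delta_j}w(t)\,dt\Big)2^{-i\delta_j}. $$
Then $Q(f)\le(4/(1-2^{-\delta_0}))^K$. With $s:=2^{-i}$, we have
\begin{equation}\label{eq:decomp}
 T_i-f(i)=\int_{[a,\infty)}s^\delta\Big(\int_0^1t^\delta w(t)\,dt\Big)m_n(d\delta)
 +\int_0^1\Delta(st)w(t)\,dt+S_s(w),
\end{equation}
where $S_s(g):=k^{-1/2}\int_0^1\Ind{st\ge\tau}Z_n(st)g(t)/(st)\,dt$.

The first term is at most $CL\tau^\kappa$ in absolute value, by \eqref{eq:w1}. For the second term we use
\eqref{eq:Delta} and the Cauchy--Schwarz inequality. By \eqref{eq:w1},
\begin{equation}\label{eq:omega}
 \int_0^1\Big(\frac\tau{st}\Big)^{1/2}\omega(st)|w(t)|\,dt
 \le\Big(\frac\tau s\int_0^1w^2\int_0^s\omega(u)^2\frac{du}u\Big)^{1/2}\le Cs^{-1/2}\tau^\kappa .
\end{equation}
If $b<\infty$, then by \eqref{eq:w2} and \eqref{eq:dini},
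\begin{equation}\label{eq:rem}
 \int_0^1\frac{d_n(2st)}{st}|w(t)|\,dt
 \le\frac{C\tau^\kappa}s\Big(\int_0^\infty\frac{d_n(2st)^2}{t^{2b+3}}\,dt\Big)^{1/2}
 \le C2^{b+1}L\tau^\kappa .
\end{equation}
This is the only place where a constant depends on $b$.

For $g\in L^2(0,1)$, the variable $S_s(g)$ is the centered version of
$k^{-1}\sum_j(e_j-\theta_n)\psi(V_j)$ with
\begin{equation}\label{eq:psi}
 \psi(x):=\int_0^1\Ind{st\ge\tau\vee(x/v)}\frac{g(t)}{st}\,dt .
\end{equation}
This function vanishes for $x>v$. By \eqref{eq:hardy}, $n\int\psi^2\le4(k/s)\int g^2$. By the
Cauchy--Schwarz inequality, $\sup\psi^2\le(s\tau)^{-1}\int g^2\le(k/s)\int g^2$. So (C2) gives
\begin{equation}\label{eq:S}
 E\,S_s(g)^2\le C\,\frac\tau s\int_0^1g^2 .
\end{equation}

Together with \eqref{eq:w1}, these bounds show that $E|T_i-f(i)|\le C2^{i/2}\tau^\kappa$. Hence
$E\|T-f\|\le\sum_i2^{-i}E|T_i-f(i)|\le C\tau^\kappa$. Lemma \ref{lem:fit} with $\eps=\tau^\kappa$ now yields
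\begin{equation}\label{eq:supfit}
 E\Big(\tau^{-\kappa}\sup_i|\hat f(i)-f(i)|\Big)^{1/2}\le C .
\end{equation}
Since $f_\infty=\theta_n$, assertion (i) follows from Markov's inequality.

\medskip
(ii) Now $\tau=1/k$, and $s:=2^{-i_n}$ satisfies $s\to0$ and $s=k^{-o(1)}$.

{\em Reduction to a linear statistic.} Let $t_n:=k^{-1/(a+1)}$. Then $kst_n\ge k^\eta$ eventually, for
some $\eta>0$. By \eqref{eq:w3},
\begin{equation}\label{eq:tail}
 \int_0^{t_n}w^2\le Ct_n^{1/2}k^{1-2\kappa+1/(4a+2)}=o(k^{1-2\kappa}).
\end{equation}
Moreover, $\int_{st_n}^s\omega(u)^2du/u\le C(s^{2\delta_0}+(kst_n)^{-1/8})\to0$. Splitting the integral on
the left of \eqref{eq:omega} at $t_n$ shows that it is $o(s^{-1/2}k^{-\kappa})$. Let
$\bar w:=w\mathbf 1_{[t_n,1]}$. From \eqref{eq:decomp}, \eqref{eq:rem} and \eqref{eq:S}--\eqref{eq:tail}
we get
$$ s^{1/2}k^\kappa\big(\tilde\theta^{a,b}_{n,i_n}-\theta_n\big)=\Sigma_n+o_P(1),\qquad
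 \Sigma_n:=s^{1/2}k^\kappa S_s(\bar w). $$

{\em Convergence of the variance.} The substitution $t=e^{-y}$ gives
$$ \Var\Sigma_n=\iint h_n(y)h_n(y')\gamma_n(y,y')\,dy\,dy', $$
where $h_n(y):=k^{\kappa-1/2}e^{-y/2}\bar w(e^{-y})$ is supported by $[0,\log(1/t_n)]$ and bounded in
$L^2$, and
$$ \gamma_n(y,y'):=s^{-1}e^{(y+y')/2}\Cov\big(Z_n(se^{-y}),Z_n(se^{-y'})\big). $$
Let $0<x'\le x\le v$ and $q:=(x'/x)^{1/2}$. As in the proof of \eqref{eq:subset}, the covariance of
$(e_j-\theta_n)\Ind{V_j\le x}$ and $(e_{j+l}-\theta_n)\Ind{V_{j+l}\le x'}$ is bounded in absolute value by
$$ C(xx')^{1/2}\big(q\wedge\rho(|l|)\big)+Cxx'\quad\text{if }|l|\le2r,\qquad
 C(xx')^{1/2}\big(q\wedge\rho(|l|-2r)\big)\quad\text{otherwise}. $$
Since $q\wedge\rho\le(q\rho)^{1/2}$ and $rxx'\le x'=q(xx')^{1/2}$, summation shows that
$|\gamma_n(y,y')|\le Ce^{-|y-y'|/4}$.

Condition (C4) is required for all sequences $u_n$. Therefore $c$ is homogeneous of degree one, and for
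each $u\ge0$
$$ \sup_{0\le y\le\log(1/t_n)}|\gamma_n(y,y+u)-\gamma(u)|\to0,\qquad\text{where }
 \gamma(u):=e^{|u|/2}c(1,e^{-|u|}). $$
By the Cauchy--Schwarz inequality in $y$ and dominated convergence in $u$,
$\Var\Sigma_n=\mathcal Q(h_n)+o(1)$ with $\mathcal Q(g):=\iint g(y)g(y')\gamma(y-y')\,dy\,dy'$.

As $\gamma$ is integrable, $\mathcal Q(g)$ is the integral of the squared modulus of the Fourier transform
of $g$ against a bounded function. Let $h$ be as in the proof of Lemma \ref{lem:w}. We have
$\int_{-\infty}^0h^2\le Ck^{-2\kappa}$, by \eqref{eq:planch} with $x=B$ if $b<\infty$, and because $h$
vanishes there if $b=\infty$. With \eqref{eq:plus} and \eqref{eq:tail}, it follows that
$h_n-k^{\kappa-1/2}h\to0$ in $L^2(\R)$. By \eqref{eq:phi1} and \eqref{eq:phi3}, the Fourier transform of
$k^{\kappa-1/2}h$ has modulus
$$ k^{\kappa-1/2}|\Psi(\mathrm i\xi)|=(1+o(1))\,|1/2+\mathrm i\xi|^{-2}\qquad\text{uniformly in }\xi. $$
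Now $(1/2+\mathrm i\xi)^{-2}$ is the Fourier transform of $h_0(y):=ye^{-y/2}\Ind{y>0}$. Hence
$$ \Var\Sigma_n\to\mathcal Q(h_0)=\int_0^\infty\!\!\int_0^\infty yy'\,c(e^{-y},e^{-y'})\,dy\,dy'=\sigma^2 . $$

{\em Normality.} By \eqref{eq:psi} with $g=\bar w$, $\Sigma_n$ is the centered version of
$\sum_j(e_j-\theta_n)\psi_n(V_j)$, where $n\int\psi_n^2\le C$ and
$\sup|\psi_n|\le C(kst_n)^{-1/2}\le Ck^{-\eta/2}$. Let $l:=2r+\lceil\log^2n\rceil=k^{o(1)}$, and divide
$\{1,\ldots,n\}$ into alternating blocks of lengths $l^2$ and $l$. By \eqref{eq:subset}, the short blocks
and the incomplete last block contribute $o(1)$ in $L^2$.

The sums over the long blocks are bounded by $Cl^2k^{-\eta/2}\to0$. They depend on stretches of the series
that are at least $\log^2n$ apart. The characteristic function and the variance of their total therefore
differ from those for independent copies by $O(n^2\rho(\lceil\log^2n\rceil))=o(1)$. Lindeberg's theorem
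completes the proof if $\sigma^2>0$. If $\sigma^2=0$, the convergence of the variance suffices.
\end{proofof}

\begin{proofof}{Theorem \ref{th:lower}}
Here $\tau=1/k$, and constants may depend on $a$ and $b$.

{\em A perturbation.} With the principal square root, let
$$ \Xi(z):=\frac{\tau\,\Phi(z)}{(z+1/2)\big(1+\sqrt{z+A}\big)^2},\qquad
 g(t):=\frac1{2\pi}\int_\R\Xi(\mathrm i\xi)\,t^{-1/2-\mathrm i\xi}\,d\xi,\quad0<t<1 . $$
The function $g$ is real, and $\Xi$ is analytic on $\mathcal D$ except for a simple pole at $-1/2$. By
\eqref{eq:phi1},
$$ |\Xi(z)|\le\frac1{|z+1/2|\,(1+|z+A|)}, $$
and on the imaginary axis this bound holds with an additional factor $\tau^{1/2}$. Plancherel's theorem
gives
\begin{equation}\label{eq:gL2}
 \int_0^1g^2\le C/k .
\end{equation}
Move the contour to the line $\re z=-B$, indented along both sides of the slit $(-B,-A]$. This yields
\begin{equation}\label{eq:grep}
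 g(t)=g_0+\int_a^bt^\delta g_1(\delta)\,d\delta+t^bg_2(t),
\end{equation}
where
$$ g_0=\frac{\tau\Phi(-1/2)}{(1+\sqrt a)^2},\qquad
 g_1(\delta)=-\frac1\pi\im\Xi(-\delta-1/2+\mathrm i0),\qquad
 g_2(t)=\frac1{2\pi}\int_\R\Xi(-B+\mathrm i\xi)\,t^{-\mathrm i\xi}\,d\xi . $$
If $b=\infty$, let the vertical line tend to $-\infty$. Its contribution vanishes because $t<1$, and the
last term in \eqref{eq:grep} is absent. By \eqref{eq:phi3}, $k^{-\kappa}/C\le g_0\le1$. The bound on $\Xi$
and Plancherel's theorem give $\int_a^b|g_1|\le C$, $\sup|g_2|\le C$ and $\int_0^1g_2(t)^2dt/t\le C$. In
particular, $\sup|g|\le C$.

{\em A family of time series.} Let $p:[0,1]\to[0,1]$ be measurable with $p(x)=p(1-x)$. Take i.i.d.\ triples
$(U_i,\chi_i,\zeta_i)$, where $U_i$ is uniform, $\chi_i$ given $U_i$ is Bernoulli with parameter $p(U_i)$,
and $\zeta_i$ is an independent Bernoulli variable with parameter $1/2$. Let $U_i':=U_i$ if $\chi_i=1$ and
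$U_i':=1-U_i$ otherwise. By the symmetry of $p$, $U_i'$ is uniform. Put
$$ V_i:=\begin{cases}U_{i-1}'&\text{if }(\zeta_{i-1},\zeta_i)=(1,0),\\ U_i&\text{otherwise,}\end{cases}
 \qquad X_i:=1-V_i . $$
This series is stationary and $1$-dependent, with uniform marginals. If $(\zeta_0,\zeta_1)=(1,0)$, then
$(V_0,V_1)=(U_0,U_0')$. Otherwise $V_0$ and $V_1$ are conditionally independent and uniform. For
$x=vt<1/2$ it follows that
$$ \theta_{n,t}=1-\frac{P\{V_0\le x,V_1\le x\}}x=1-\frac34x-\frac1{4x}\int_0^xp . $$

{\em Two hypotheses.} On $[0,1/2]$ let
$$ p_0(x):=1/2-6\min(x,1/24),\qquad p_1(x):=p_0(x)+\eta\,g(x/v)\Ind{0<x<v}, $$
and extend both functions symmetrically. Since $p_0\in[1/4,1/2]$, we have $p_1\in[0,1]$ for small $\eta>0$.
Under $p_0$, $\theta_{n,t}=7/8$ for all $t\le1$. Under $p_1$, by \eqref{eq:grep},
$$ \theta_{n,t}=\frac78-\frac\eta4\Big(g_0+\int_a^bt^\delta\frac{g_1(\delta)}{1+\delta}\,d\delta
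 +\frac1t\int_0^ts^bg_2(s)\,ds\Big). $$
By \eqref{eq:hardy}, the integral in \eqref{eq:dini} for the last term is at most
$C\eta^2\int_0^1g_2(t)^2dt/t$. So (B) holds with $K=0$ and $\delta_0=a$ if $\eta$ is small, depending only on
$a,b,L$. By Remark \ref{rem:cond}\,(ii), the two extremal indices are $7/8$ and $7/8-\eta g_0/4$.

The sample is a function of the triples with indices $0,\ldots,n$. By \eqref{eq:gL2}, the
$\chi^2$-divergence for one triple is
$$ \int_0^1\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{32}3\,\eta^2v\int_0^1g^2\le\frac{C\eta^2}n . $$
For $n+1$ triples it is at most $(1+C\eta^2/n)^{n+1}-1$, which is at most $1$ for small $\eta$. The total
variation distance between the two laws of the sample is then at most $1/2$. Hence every estimator errs by
at least $\eta g_0/8\ge c_*k^{-\kappa}$ with probability at least $1/4$ under one of them.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:adapt}}
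Let $j_0:=\lfloor a\ell\rfloor$, so that $1\le j_0\le\ell^2$ eventually. For $j\le j_0$, condition (B) holds
for $(a_j,\nu a_j)$ with the same $K$ and $\delta_0$. If $\nu<\infty$, then $L$ has to be replaced by
$L(\nu a+1)^{1/2}$, as one sees by splitting the integral \eqref{eq:dini} at $1$. Theorem \ref{th:main}\,(i)
thus applies with a constant that does not depend on $j$, and
$$ P\{\theta_n\notin\mathcal I_j\text{ for some }j\le j_0\}\le Cj_0\ell^{-3/2}\to0 . $$
Outside this event $\mathcal I_1\cap\dots\cap\mathcal I_{j_0}$ is non-empty, so $\hat\theta_n^*$ and $\theta_n$
both lie in $\mathcal I_{j_0}$. The function $x\mapsto\kappa(x,\nu x)$ is smooth on $(0,\infty)$, and
$|a_{j_0}-a|\le1/\ell$. Therefore the length of $\mathcal I_{j_0}$ is $O(\ell^3\tau_n^{\kappa(a,\nu a)})$.
\end{proofof}

\bigskip
\noindent{\large\bf References}
\medskip

\rueck Berghaus, B., and B\"ucher, A. (2018). Weak convergence of a pseudo maximum likelihood estimator
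for the extremal index. {\em Ann.\ Statist.} {\bf 46}, 2307--2335.

\rueck Brown, H.J., and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone
functions. arXiv:2401.15178.

\rueck B\"ucher, A., and Jennessen, T. (2020). Method of moments estimators for the extremal index of a
stationary time series. {\em Electron.\ J.\ Stat.} {\bf 14}, 3103--3156.

\rueck Cai, J.-J. (2019). A nonparametric estimator of the extremal index. arXiv:1911.06674.

\rueck Demanet, L., and Townsend, A. (2019). Stable extrapolation of analytic functions.
{\em Found.\ Comput.\ Math.} {\bf 19}, 297--331.

\rueck Drees, H. (2011). Bias correction for estimators of the extremal index. arXiv:1107.0935.

\rueck Goldenshluger, A., and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric
regression. {\em Math.\ Methods Statist.} {\bf 6}, 135--170.

\rueck Gomes, M.I., Hall, A., and Miranda, M.C. (2008). Subsampling techniques and the jackknife
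methodology in the estimation of the extremal index. {\em Comput.\ Statist.\ Data Anal.} {\bf 52},
2022--2041.

\rueck Hall, P., and Welsh, A.H. (1984). Best attainable rates of convergence for estimates of parameters
of regular variation. {\em Ann.\ Statist.} {\bf 12}, 1079--1084.

\rueck {\em Honest confidence sets for the tail index under second-order bias of unknown exponent} (2026).
Preprint, arXiv:2612.08077.

\rueck Hsing, T. (1993). Extremal index estimation for a weakly dependent stationary sequence.
{\em Ann.\ Statist.} {\bf 21}, 2043--2071.

\rueck Leadbetter, M.R. (1983). Extremes and local dependence in stationary sequences.
{\em Z.\ Wahrsch.\ verw.\ Gebiete} {\bf 65}, 291--306.

\rueck Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise.
{\em Theory Probab.\ Appl.} {\bf 35}, 454--466.

\rueck O'Brien, G.L. (1987). Extreme values for stationary and Markov sequences. {\em Ann.\ Probab.}
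{\bf 15}, 281--291.

\rueck Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with
applications to estimating the unseens. arXiv:1902.05616.

\rueck Robert, C.Y., Segers, J., and Ferro, C.A.T. (2009). A sliding blocks estimator for the extremal
index. {\em Electron.\ J.\ Stat.} {\bf 3}, 993--1020.

\rueck Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences.
{\em J.\ Math.\ and Phys.} {\bf 34}, 1--42.

\rueck Smith, R.L., and Weissman, I. (1994). Estimating the extremal index. {\em J.\ Roy.\ Statist.\
Soc.\ B} {\bf 56}, 515--528.

\rueck Weissman, I., and Novak, S.Yu. (1998). On blocks and runs estimators of the extremal index.
{\em J.\ Statist.\ Plann.\ Inference} {\bf 66}, 281--288.

\end{document}
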